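# Identifying interaction kernels in mean-field equations from the density at one point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how coarse the space mesh may be when the interaction kernel of a mean-field equation is learned from one solution. On the line, a single mesh point suffices. The density at that point, recorded over any time interval, determines the viscosity and the kernel, although the initial density is unknown. If the kernel is nonzero, the record also determines the initial density up to reflection, which is false for the heat equation. In every dimension, a lattice of any spacing determines all three unknowns. We assume an exponentially decaying kernel and an initial density with Gaussian tails, but no smallness, smoothness or genericity. The key is a sign property of the logarithmic terms in the large-time expansion of the solution.

## 1 Introduction

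We consider the recovery of the radial kernel $\phi$ in
$$\partial_tu=\nu\Delta u+\nabla\cdot[u\,(K_\phi*u)],\qquad u(\cdot,0)=u_0,\qquad K_\phi(x)=\phi(|x|)\frac{x}{|x|},\tag{1.1}$$
from point values of one solution on $\mathbb R^d$. The equation governs the density of many diffusing particles or agents with pairwise force $-K_\phi$.

Lang and Lu [1] estimate $\phi$ by least squares from mesh data $\{u(x_m,t_l)\}$. For $d=1$ and continuous observation in time, they obtain the error bound $(\Delta x)^{\alpha s/(s+1)}$, where $\alpha$ is the order of their quadrature and $s$ measures the smoothness of $\phi$. This raises a question about the data themselves. *Does a coarse mesh lose any information about the kernel, and how many mesh points are needed?* A coarse mesh does not resolve $u_0$, so $u_0$ must be treated as a second unknown.

Existing identifiability results for mean-field equations use much richer data. They require the whole solution [2], samples that fill space-time together with a known rough initial density [3], a family of initial densities or an interval of measurement locations [4], or a full steady profile [5].

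Observation at one point has been studied for local equations, going back to Pierce [6]. Roques and Cristofol [7] recover a reaction coefficient from $u$ and $\partial_xu$ at one point, with known initial data. The closest result is due to Feizmohammadi [8], who recovers both the drift and the initial state of a linear equation on an interval from one boundary flux, under conditions on their supports. In three dimensions, Liu and Wu [9] obtain joint uniqueness for a linear equation from data on an enclosing surface, under ordering or structural conditions.

We prove that for $d=1$ **one mesh point is enough** (Theorem 3.1). For any point $x_0$ and any $T>0$,
$$u(x_0,t)=\tilde u(x_0,t)\ \text{ for }0<t<T\quad\Longrightarrow\quad \nu=\tilde\nu,\quad\phi=\tilde\phi .$$
If $\phi\neq0$, then moreover $\tilde u_0$ is $u_0$ or its mirror image about $x_0$. The same holds for the data $\{u(x_0,l\Delta t)\}_{l\ge1}$, with any fixed $\Delta t$. Without interaction, the part of $u_0$ that is odd about $x_0$ is invisible. Every nonzero interaction reveals it up to one sign.

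It follows that least squares is consistent as $\Delta t\to0$ with a single noisy mesh point (Corollary 3.3). In every dimension, we also show that $(\nu,\phi,u_0)$ is determined by the data on any set on which no nonzero harmonic polynomial vanishes (Theorem 4.1). This includes the lattice $\Delta x\,\mathbb Z^d$ for every $\Delta x$.

The proofs read the unknowns from the expansion of the data as $t\to\infty$. For $d=1$ it begins
$$u(x_0,t)=\frac1{\sqrt{4\pi\nu t}}+\frac1{4\pi\nu^2t}\int_0^\infty r\phi(r)\,dr+o(t^{-1}).$$
At higher orders, a change in the odd part of $u_0$ can imitate a change in a moment of $\phi$. We show that the terms containing $\log t$ always separate the two.

Several tools are borrowed. The basic decay estimate is due to Carrillo, Gómez-Castro, Yao and Zeng [10]; see also [11]. The expansion uses scaling variables as in [12], and has analogues for chemotaxis [13] and in the Foias–Saut normal form [14]. Uniqueness from infinity uses the Agmon–Nirenberg method [15]. Solving away a quadratic term to expose a cubic resonance is the normal form idea of [16]. Low-frequency expansions were applied to inverse problems with unknown sources in [17], and harmonic polynomials govern injectivity sets for circular means [18]. The new arguments are in Sections 3 and 4.

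Section 2 sets up the expansion, whose proof is deferred to Appendix A. Section 3 treats one mesh point, and Section 4 treats fixed meshes in any dimension. Section 5 gives examples, and Section 6 lists what remains open.

**Notation.** A tilde marks the objects attached to a second solution. Kernels and densities are identified when they agree almost everywhere.

| Notation | Description |
|---|---|
| $g(x,t)=(4\pi t)^{-d/2}e^{-\lvert x\rvert^2/4t}$ | heat kernel |
| $\Box=\partial_t-\Delta$ | heat operator |
| $\Phi(x)=-\int_{\lvert x\rvert}^\infty\phi(r)\,dr$ | potential, with $\nabla\Phi=K_\phi$ |
| $y=x/\sqrt t,\ \tau=\log t,\ \epsilon=t^{-1/2}$ | scaling variables |

## 2 Expansion of the solution at large time

### 2.1 Assumptions and normalization

**Assumption 2.1 (Admissible triples).** We have $\nu>0$, $\phi$ is measurable, $u_0$ is a probability density, and for some $c,C>0$,
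$$|\phi(r)|\le Ce^{-cr},\qquad u_0(x)\le Ce^{-c|x|^2}.$$

**Assumption 2.2 (Observation times).** The set $\mathcal T\subset(0,\infty)$ is unbounded or has a positive accumulation point.

Both assumptions are in force throughout, and $u$ is the global mild solution. In the proofs we take $t_0+\nu t$ as the new time and $\phi/\nu$ as the new kernel, with $t_0\ge1$ so large that $e^{|x|^2/8t_0}u_0\in L^2$. Then $\nu=1$ and the solution starts at time $t_0$.

For $n=d+2k$ with $k\ge0$, define
$$\kappa_n=\frac1{(2k)!}\int x_1^{2k}\Phi\,dx,\qquad B_n(f_1,f_2)=\tfrac12\nabla\cdot\big(f_1\nabla\Delta^kf_2+f_2\nabla\Delta^kf_1\big),\qquad B=\sum_n\kappa_nB_n .$$
Thus $B(u,u)$ is the formal Taylor expansion of the interaction term. The Fourier transform $\hat\Phi$ is real analytic on $\mathbb R^d$, with Taylor series $\sum_k\kappa_{d+2k}(-|\xi|^2)^k$. Hence the sequence $\kappa$ determines $\phi$.

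### 2.2 The asymptotic series

The operator $A=-\Delta-\frac12\nabla\cdot(y\,\cdot)$ is self-adjoint in $X^0=L^2(e^{|y|^2/4}dy)$. Multiplication by $e^{|y|^2/8}$ conjugates it to the harmonic oscillator $-\Delta+|y|^2/16-d/4$. Its eigenvalues are $N/2$ for $N\ge0$, with eigenfunctions $\partial^\alpha g(\cdot,1)$, $|\alpha|=N$. Let $\Pi_N$ be the spectral projections. Let $X^k$ be the space with norm $\|f\|_k=\|(1+A)^{k/2}f\|_{X^0}$. Then $X^\infty=\bigcap_kX^k$ consists of the Schwartz functions multiplied by $e^{-|y|^2/8}$.

Let $\mathcal S_N$ be the space of functions
$$f(x,t)=t^{-(N+d)/2}W(y,\tau),$$
whose *profile* $W$ is a polynomial in $\tau$ with coefficients in $X^\infty$. Then $\Box\mathcal S_N\subset\mathcal S_{N+2}$ and $B_n(\mathcal S_i,\mathcal S_j)\subset\mathcal S_{i+j+n+2}$. Let $D:\mathcal S_N\to\mathcal S_N$ act on profiles as $\partial_\tau$, so that it differentiates only the logarithms. It obeys the Leibniz rule and commutes with $\nabla$ and $\Box$.

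**Lemma 2.3 (Inverting the heat operator).** *The kernel of $\Box:\mathcal S_N\to\mathcal S_{N+2}$ is spanned by $\partial^\alpha g$, $|\alpha|=N$. There is a linear right inverse $\Gamma$ that commutes with $O(d)$. If $F\in\mathcal S_{N+2}$ and $DF=0$, then $D\Gamma F$ has profile $\Pi_NF(\cdot,1)$.*

*Proof.* On profiles, $\Box$ acts as $\partial_\tau+A-N/2$. A null solution that is polynomial in $\tau$ must be constant in $\tau$ and lie in the range of $\Pi_N$. For a profile $F$, set
$$\Gamma F=\int_0^\tau\Pi_NF\,d\tau'+\sum_{j\ge0}(-\partial_\tau)^j(A-N/2)^{-j-1}(1-\Pi_N)F .$$
The sum is finite, and the stated properties follow. ∎

**Theorem 2.4 (Expansion).** *Write $u=t^{-d/2}w(y,\tau)$.*

*(i) There are unique $U_N\in\mathcal S_N$, with profiles $W_N$, such that for all $M,k$,*
$$\Big\|w-\sum_{N\le M}\epsilon^NW_N\Big\|_k=O(\epsilon^{M+1/2})\qquad(\tau\to\infty).\tag{2.1}$$
*They satisfy $U_0=g$ and*
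$$U_N=h_N+\Gamma\sum_{i+j+n=N}\kappa_nB_n(U_i,U_j),\qquad h_N\in\mathcal S_N,\quad\Box h_N=0.\tag{2.2}$$

*(ii) For each $x$, the function $u(x,\cdot)$ is real analytic on $(t_0,\infty)$.*

*(iii) Two solutions with the same kernel and the same formal series $U=\sum_NU_N$ coincide.*

The proof is in Appendix A.

### 2.3 From the data to the series

Write the term of degree $m$ in the Taylor series of $U_N$ at $x=0$ as $t^{-(N+m+d)/2}U_{N,m}(x,\log t)$. We say that this term has *order* $N+m$.

**Lemma 2.5.** *Suppose that $u(x,t)=\tilde u(x,t)$ for some $x$ and all $t\in\mathcal T$. Then $\nu=\tilde\nu$. Normalize both solutions with the same $t_0$, and put $Z=U-\tilde U$. Then, for every $M$, the polynomial $P_M=\sum_{N+m=M}Z_{N,m}$ satisfies $P_M(x,\cdot)\equiv0$.*

*Proof.* By Theorem 2.4(ii), we may assume that $\mathcal T$ is unbounded. In the original time, $u(x,t)\sim(4\pi\nu t)^{-d/2}$, so $\nu=\tilde\nu$. By (2.1) and Taylor's formula, $(u-\tilde u)(x,t)$ has the asymptotic expansion $\sum_Mt^{-(M+d)/2}P_M(x,\log t)$. A first nonzero term would make this difference nonzero for all large $t$. ∎

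## 3 Identifiability from one mesh point

### 3.1 Uniqueness and consistency

In this section $d=1$.

**Theorem 3.1 (One mesh point).** *Let $u,\tilde u$ be the solutions for two admissible triples. Suppose that $u(x_0,t)=\tilde u(x_0,t)$ for some $x_0\in\mathbb R$ and all $t\in\mathcal T$. Then $\nu=\tilde\nu$ and $\phi=\tilde\phi$. Moreover:*

- *if $\phi\ne0$, then $\tilde u_0=u_0$ or $\tilde u_0=u_0(2x_0-\cdot)$;*
- *if $\phi=0$, then $u_0$ and $\tilde u_0$ have the same even part about $x_0$.*

In both cases the converse holds by symmetry. The theorem therefore lists all the ambiguities of the data.

To prepare the proof, put $g_j=\partial_x^jg$ for $j\ge0$, and $g_{-1}=\int_0^xg\,dx'$. The numbers $\gamma_j=g_j(0,1)$ vanish for odd $j$. Since $g_{j+2}=\partial_tg_j$,
$$\gamma_0=(4\pi)^{-1/2},\qquad\gamma_{j+2}=-\tfrac{j+1}2\gamma_j.\tag{3.1}$$
In (2.2), write $h_j=a_jg_j$, so that $a_0=1$, and set $h=\sum_jh_j$. The index of $\kappa_n$ is now odd.

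By (2.2), $U_N$ is a universal polynomial in the $a_j$ and $\kappa_n$, with coefficients in $\mathcal S_N$. In each monomial the indices add up to $N$. Let $U^{(k)}$ be the part of $U$ of degree $k$ in $\kappa$:
$$U^{(0)}=h,\quad U^{(1)}=\Gamma B(h,h),\quad U^{(2)}=2\Gamma B(h,U^{(1)}),\quad U^{(3)}=2\Gamma B(h,U^{(2)})+\Gamma B(U^{(1)},U^{(1)}).\tag{3.2}$$

Let $e_1,e_2,e_3$ be the elementary symmetric polynomials of $\xi\in\mathbb R^3$. Let $\langle\cdot\rangle$ be the arclength average over the circle
$$\mathcal C=\{e_1=1,\ e_2=0\}=\{e_1=1,\ |\xi|=1\}.$$
For odd $n,m\ge1$, put $T_3=\big((\xi_1+\xi_2)^n+\xi_3^n\big)(\xi_1^m+\xi_2^m)$, and define $T_1,T_2$ cyclically. Set
$$R_{nm}=-\frac{T_1}{\xi_1}-\frac{T_2}{\xi_2}-\frac{T_3}{\xi_3},\qquad b_N=\sum_{n+m+i+j+k=N}\kappa_n\kappa_ma_ia_ja_k\,\langle R_{nm}\,\xi_1^i\xi_2^j\xi_3^k\rangle,$$
$$q_n(i,j)=\gamma_i\gamma_{j+n-1}+\gamma_j\gamma_{i+n-1}+\gamma_{i-1}\gamma_{j+n}+\gamma_{j-1}\gamma_{i+n}.$$
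The next proposition is proved in Section 3.2.

**Proposition 3.2 (The first three degrees).** *Let $c_*=(48\sqrt3\,\pi)^{-1}$.*

*(a) $DU^{(1)}=0$, and $U^{(1)}_N(0,1)=-\frac14\sum_{m+p+r=N}\kappa_ma_pa_r\,q_m(p,r)$.*

*(b) $DU^{(2)}_N=-c_*b_Ng_N$.*

*(c) For odd $N$, $DU^{(3)}_N(0,1)=\frac{c_*}2\sum_{m+p+r=N}\kappa_ma_pb_r\,q_m(p,r)$.*

*(d) $R_{nm}$ is bounded and strictly positive on $\mathcal C$ with the three coordinate vectors removed.*

*Proof of Theorem 3.1.* Translate $x_0$ to $0$. By Lemma 2.5, $\nu=\tilde\nu$ and $U_N(0,\cdot)=\tilde U_N(0,\cdot)$ for all $N$. Thus the numbers $U_N(0,1)$ and $DU_N(0,1)$ agree for the two solutions.

**Step 1: the monomials seen at the origin.** The maps $B_n$ and $\Gamma$ commute with $x\mapsto-x$. Hence a monomial contributes at $x=0$ only if it contains an even number of factors $a_j$ with $j$ odd. Its degree $k$ in $\kappa$ then has the parity of $N$.

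If $\kappa=\tilde\kappa=0$, then $\phi=\tilde\phi=0$, and $a_j=\tilde a_j$ for even $j$. Theorem 2.4(iii), applied to the even parts of $u$ and $\tilde u$, finishes this case.

Otherwise, let $n$ be the least index with $(\kappa_n,\tilde\kappa_n)\ne(0,0)$. Then $U_n(0,1)=-\frac12\kappa_n\gamma_0\gamma_{n-1}$, and likewise for $\tilde U$. So $\kappa_n=\tilde\kappa_n\ne0$.

Discard the monomials containing some $\kappa_m$ with $m<n$, which vanish for both solutions. Every remaining monomial is a product of *generators*, to which we assign even *levels*:

- $\kappa_{n+r}$ has level $r$;
- $a_r$, with $r\ge2$ even, has level $r$;
- $a_pa_r$, with $p,r$ odd, has level $p+r$.

In a monomial of $U_N^{(k)}$, the levels add up to $N-kn$.

We claim that all generators agree for the two solutions. Suppose not, and let $s\ge2$ be the least level at which some generator differs. Monomials of total level less than $s$ agree. A monomial of total level $s$ can differ only if it is one generator of level $s$ times a power of $\kappa_n$. In particular, comparing $U_s(0,1)$ gives $a_s=\tilde a_s$.

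**Step 2: reduction to two numbers.** Put $\delta=\kappa_{n+s}-\tilde\kappa_{n+s}$ and $o(\xi)=\sum_{p\text{ odd}}a_p\xi^p$. As formal power series,
$$2\big[o(\xi_1)o(\xi_2)-\tilde o(\xi_1)\tilde o(\xi_2)\big]=(o+\tilde o)(\xi_1)\,(o-\tilde o)(\xi_2)+(o-\tilde o)(\xi_1)\,(o+\tilde o)(\xi_2).$$
The left side has no terms of degree less than $s$. If the right side is nonzero, its lowest homogeneous part is the symmetrized product of the leading monomials of $o+\tilde o$ and $o-\tilde o$. Hence there are odd $i,j\ge1$ with $i+j=s$, and a number $\theta$, possibly zero, such that
$$\kappa_n\sum_{\substack{p+r=s\\ p,r\text{ odd}}}(a_pa_r-\tilde a_p\tilde a_r)\,\xi_1^p\xi_2^r=\theta\,(\xi_1^i\xi_2^j+\xi_1^j\xi_2^i).$$
By the choice of $s$, we have $(\delta,\theta)\ne(0,0)$.

**Step 3: three linear equations.** In $U_{n+s}(0,1)$, only degree $k=1$ can differ. Proposition 3.2(a) gives
$$\delta\,q_{n+s}(0,0)+2\theta\,q_n(i,j)=0.\tag{3.3}$$

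In $DU_{2n+s}(0,1)$, degree $0$ is annihilated by $D$, and degrees $k\ge4$ have level less than $s$. By (b), $b_{2n+s}=\tilde b_{2n+s}$. After division by $\kappa_n$, this reads
$$\delta\,\langle R_{n,n+s}+R_{n+s,n}\rangle+\theta\,\Big\langle R_{nn}\sum_{k\ne l}\xi_k^i\xi_l^j\Big\rangle=0.\tag{3.4}$$

In $DU_{3n+s}(0,1)$, degree $1$ is annihilated by $D$, and degrees $k\ge5$ have level less than $s$. So the sums in (c) agree. Their terms with $(m,p,r)=(n,0,2n+s)$ agree, as just shown. Put
$$\sigma_r=\langle R_{nn}\,(\xi_1^r+\xi_2^r+\xi_3^r)\rangle,$$
and note that $\sigma_1=\langle R_{nn}\rangle$. In the rest of the sum, the only contributions that can differ are
$$\kappa_n^2\kappa_{n+s}\,\sigma_1\,q_{n+s}(0,2n)\qquad\text{and}\qquad\kappa_n^3a_pa_r\,\sigma_r\,q_n(p,r+2n)\quad(p,r\text{ odd},\ p+r=s).$$
Therefore
$$\delta\,\sigma_1q_{n+s}(0,2n)+\theta\big[\sigma_jq_n(i,j+2n)+\sigma_iq_n(j,i+2n)\big]=0.\tag{3.5}$$

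**Step 4: the equations force $\delta=\theta=0$.** If $i=j=1$, the sum in (3.4) is $2e_2$, which vanishes on $\mathcal C$. Then (d) gives $\delta=0$. Since $q_n(1,1)=2\gamma_0\gamma_{n+1}\ne0$, equation (3.3) gives $\theta=0$.

Now let $(i,j)\ne(1,1)$. By (3.1), for even $k\ge0$,
$$|\gamma_{k+2n}|=\chi(k)\,|\gamma_k|,\qquad\text{where }\chi(k)=\prod_{l=0}^{n-1}\Big(\frac{k+1}2+l\Big).$$
The polynomial $\chi$ is positive and convex on $[0,\infty)$. Define
$$\omega_0=|\gamma_0\gamma_{n+s-1}|,\qquad E_0=\sigma_1\big[\chi(0)+\chi(n+s-1)\big],$$
$$\omega_{ij}=|\gamma_{i-1}\gamma_{j+n}|,\qquad E_{ij}=\sigma_i\,\chi(i-1)+\sigma_j\,\chi(j+n).$$
For even $k,l$, the sign of $\gamma_k\gamma_l$ depends only on $k+l$. So (3.3) and (3.5) become
$$\delta\omega_0+\theta(\omega_{ij}+\omega_{ji})=0,\qquad\delta\omega_0E_0+\theta(\omega_{ij}E_{ij}+\omega_{ji}E_{ji})=0.$$
Eliminating $\delta$, we get
$$\theta\,\big[\omega_{ij}(E_0-E_{ij})+\omega_{ji}(E_0-E_{ji})\big]=0.$$

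For $r\ge3$, we have $\sum_k\xi_k^r<\sum_k\xi_k^2=1$ almost everywhere on $\mathcal C$. By (d), $\sigma_r<\sigma_1$ and $\sigma_1>0$. At least one of $i,j$ is at least $3$, and $(i-1)+(j+n)=n+s-1$. By convexity of $\chi$,
$$E_{ij}<\sigma_1\big[\chi(i-1)+\chi(j+n)\big]\le E_0.$$
Likewise $E_{ji}<E_0$. Hence $\theta=0$, and then $\delta=0$. This contradiction proves the claim.

We conclude that $\kappa=\tilde\kappa$, so $\phi=\tilde\phi$. Also $a_j=\tilde a_j$ for even $j$, and $\tilde o=\pm o$. Reflecting $\tilde u$ replaces $\tilde a_j$ by $(-1)^j\tilde a_j$. After a reflection if necessary, $U=\tilde U$, and Theorem 2.4(iii) gives $u=\tilde u$. ∎

**Corollary 3.3 (Consistency without space refinement).** *Let $\Theta$ be a set of admissible triples with common constants $c,C$. Assume that it is compact in $(0,\infty)\times L^1\times L^1$ and contains the true triple. Observe $u(x_0,t_l)+\eta_l$ on a uniform mesh $t_1,\dots,t_L$ of $[T/2,T]$, where the $\eta_l$ are i.i.d., centered and of finite variance. Then the kernel of any measurable least squares fit over $\Theta$ converges to $\phi$ in $L^2(0,\infty)$, in probability, as $L\to\infty$.*

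*Proof.* By Duhamel's formula and Gronwall's inequality, the solution depends continuously on the triple in $C([0,T];L^1)$. The solutions are uniformly Lipschitz in $x$ for $t\in[T/2,T]$, by the bootstrap in Lemma A.1. Hence the map from $\Theta$ to $u(x_0,\cdot)\in C[T/2,T]$ is continuous and has compact image.

Apply Chebyshev's inequality on a finite net of that image. It shows that the mean squared residual, minus $L^{-1}\sum_l\eta_l^2$, converges uniformly on $\Theta$ in probability to
$$\frac2T\int_{T/2}^T|\tilde u(x_0,t)-u(x_0,t)|^2dt.$$
This limit vanishes at the true triple. By Theorem 3.1 and compactness, it is bounded away from zero on $\{\|\tilde\phi-\phi\|_{L^1}\ge r\}$ for each $r>0$. This gives convergence in $L^1$. The kernels are uniformly bounded, so convergence in $L^2$ follows. ∎

### 3.2 The logarithmic terms

*Proof of Proposition 3.2.* (a) If $\Box f_1=\Box f_2=0$, then $\Box(f_1f_2)=-2\,\partial_xf_1\,\partial_xf_2$. We claim that
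$$\Gamma B_m(g_p,g_r)=-\tfrac14\partial_x\big(g_{p-1}g_{r+m-1}+g_{r-1}g_{p+m-1}\big).\tag{3.6}$$
Both sides lie in $\mathcal S_{p+r+m}$ and have the same image under $\Box$. They therefore differ by a multiple of $g_{p+r+m}$. Both have parity $(-1)^{p+r}$ in $x$, and $m$ is odd, so that multiple is zero. The right side of (3.6) contains no logarithm and equals $-\frac14q_m(p,r)$ at $(0,1)$. This proves (a).

(b) For a Laurent polynomial $P(\xi)$ with all exponents at least $-1$, define $[P]$ linearly by $[\xi_1^i\xi_2^j\xi_3^k]=g_ig_jg_k$. Then $[P]$ depends only on the symmetrization of $P$, and
$$\partial_x[P]=[e_1P],\qquad\Box[P]=-2[e_2P].$$
If $P$ is homogeneous of degree $N\ge0$, each of its monomials has a nonnegative exponent. Hence $[P]\in\mathcal S_{N+2}$ and $D[P]=0$.

We first show that for a homogeneous *polynomial* $P$ of degree $N$,
$$D\Gamma[P]=\frac{\langle P\rangle}{4\sqrt3\,\pi}\,g_N.\tag{3.7}$$
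Let $F=[P](\cdot,1)$. The Fourier transform of $g_j(\cdot,1)$ is $(\mathrm i\lambda)^je^{-\lambda^2}$. By Lemma 2.3, $D\Gamma[P]=c\,g_N$, where $\mathrm i^Nc$ is the coefficient of $\lambda^N$ in $e^{\lambda^2}\hat F(\lambda)$.

On the plane $e_1=\lambda$, write $\xi=\frac\lambda3(1,1,1)+\zeta$. The mean of $P$ over the circle $|\zeta|=r$ has the form $\sum_jp_j\lambda^{N-2j}r^{2j}$. Since $d\xi_1d\xi_2=d\zeta/\sqrt3$,
$$e^{\lambda^2}\hat F(\lambda)=\frac{\mathrm i^Ne^{\lambda^2}}{4\pi^2}\int_{e_1=\lambda}Pe^{-|\xi|^2}d\xi_1d\xi_2=\frac{\mathrm i^Ne^{2\lambda^2/3}}{4\sqrt3\,\pi}\sum_jj!\,p_j\lambda^{N-2j}.$$
Thus $4\sqrt3\,\pi c=\sum_jp_j(2/3)^j$. This sum equals $\langle P\rangle$, because $\mathcal C$ is the circle with $\lambda=1$ and $r^2=2/3$. This proves (3.7).

Now let $\mathbf a=\sum a_ia_ja_k\,\xi_1^i\xi_2^j\xi_3^k$. By (3.6) and symmetrization, we have, degree by degree,
$$2B(h,U^{(1)})=-\frac1{12}\sum_{n,m}\kappa_n\kappa_m\Big[\frac{e_1Q_{nm}\,\mathbf a}{e_3}\Big],\qquad Q_{nm}=\sum_{\rm cyclic}\xi_3(\xi_1+\xi_2)T_3.$$
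The polynomial $Q_{nm}$ is symmetric, is homogeneous of degree $n+m+2$, and vanishes at $(\xi_1,0,0)$. As a polynomial in $e_1,e_2,e_3$, it therefore has the form
$$Q_{nm}=e_3R+e_2R',$$
with $R,R'$ homogeneous polynomials. It follows that
$$\Big[\frac{e_1Q_{nm}\mathbf a}{e_3}\Big]=[e_1R\,\mathbf a]-\frac12\Box\Big[\frac{e_1R'\mathbf a}{e_3}\Big].$$
The symbol $e_1R'/e_3$ has degree $n+m-2\ge0$. By Lemma 2.3, $D\Gamma\Box f=Df$, so the last term contributes nothing to $DU^{(2)}$. On $\mathcal C$ we have $\xi_3(\xi_1+\xi_2)=-\xi_1\xi_2$, and hence $e_1R=Q_{nm}/e_3=R_{nm}$. Now (3.7) gives (b). This also shows that $R_{nm}$ is bounded on $\mathcal C$.

(c) Since $Dh=DU^{(1)}=0$, equation (3.2) gives $\Box DU^{(3)}=2B(h,DU^{(2)})$. So the $N$-th terms of $DU^{(3)}$ and $2\Gamma B(h,DU^{(2)})$ differ by a multiple of $g_N$. For odd $N$, this multiple vanishes at $x=0$. Inserting (b) and (3.6) gives (c).

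(d) Take a point of $\mathcal C$ other than the coordinate vectors. There $0<|\xi_k|<1$, $\sum_k1/\xi_k=0$ and $\sum_k\xi_k=1$. So exactly two coordinates are positive. By symmetry, write $\xi=(x,y,-z)$, where
$$x,y,z\in(0,1),\qquad x+y=1+z,\qquad\frac1z=\frac1x+\frac1y.$$
In particular $z<\min(x,y)$. Since $n$ and $m$ are odd,
$$T_3=\big((1+z)^n-z^n\big)(x^m+y^m)\ge x^m+y^m,\qquad T_1=\big((1-x)^n+x^n\big)(y^m-z^m)<y^m.$$
Similarly $T_2<x^m$. Therefore
$$R_{nm}=\frac{T_3-T_1}x+\frac{T_3-T_2}y>0.\qquad∎$$

## 4 Identifiability from a fixed mesh in any dimension

**Theorem 4.1 (Fixed mesh).** *Let $d\ge1$, and let $S\subset\mathbb R^d$ be a set on which no nonzero harmonic polynomial vanishes identically. If the solutions for two admissible triples agree on $S\times\mathcal T$, then the triples are equal. If both initial densities are radial about the origin, the same holds with $S=\{0\}$.*

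Examples of such sets are any lattice $\Delta x\,\mathbb Z^d$, any sphere, and any two points when $d=1$.

*Proof.* By Lemma 2.5, $\nu=\tilde\nu$ and each $P_M$ vanishes on $S$. Let $n\le\infty$ be the least index with $\kappa_n\ne\tilde\kappa_n$. The series $Z=U-\tilde U$ satisfies
$$\partial_tZ-\Delta Z=B(U+\tilde U,Z)+(B-\tilde B)(\tilde U,\tilde U).\tag{4.1}$$

**Step 1: $Z_{N,m}=0$ whenever $N+m\le n$.** Expand (4.1) at $x=0$ and sort the terms by order, as in Section 2.3. Space derivatives preserve the order, and $\partial_t$ raises it by $2$. The order of a product is $d$ plus the sum of the orders. The last term of (4.1) has order at least $n+2$.

Suppose that $M\le n$ and $P_0=\dots=P_{M-1}=0$. Then the part of (4.1) of order $M$ is $\Delta P_M=0$. The coefficient of each power of $\log t$ in $P_M$ is thus a harmonic polynomial vanishing on $S$, so $P_M=0$. In the radial case these polynomials are constants, and the conclusion is the same. The terms $Z_{N,m}$ of $P_M$ have distinct degrees $m$ in $x$, so each of them vanishes.

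**Step 2: spherical harmonics.** Let $Y_\ell$ be the projection onto spherical harmonics of degree $\ell$ on each sphere $|x|=r$. For $d=1$, $Y_0$ and $Y_1$ take the even and odd parts. These projections commute with $\Delta$, $\Box$ and $\Gamma$. The identity
$$2\nabla\cdot(f_1\nabla f_2)=\Delta(f_1f_2)+f_1\Delta f_2-f_2\Delta f_1$$
shows that each $B_m$ is built from products and Laplacians. This has two consequences.

- By (2.2), $U_i$ and $\tilde U_i$ contain only degrees at most $i$.
- If $Y_{\ell'}Z_j=0$ for all $\ell'\le i+\ell$, then $Y_\ell B_m(U_i+\tilde U_i,Z_j)=0$.

We claim that $Y_\ell Z_N=0$ whenever $N<n$ and $N+\ell\le n$. By induction on $N$, the second consequence and (4.1) give $\Box Y_\ell Z_N=0$. By Lemma 2.3, $Y_\ell Z_N$ is zero or has the form
$$H(\nabla)\Delta^rg=H(x)\,\partial_t^r\big[(-2t)^{-\ell}g\big],$$
where $H$ is a homogeneous harmonic polynomial of degree $\ell$ and $2r=N-\ell$. The Taylor term of degree $\ell$ of this function is a nonzero multiple of $H$. Since $Z_{N,\ell}=0$ by Step 1, we get $H=0$. This proves the claim.

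**Step 3: conclusion.** Suppose that $n<\infty$. Apply $Y_0$ to the equation for $Z_n$, and use the claim. The radial function $f=Y_0Z_n/(\kappa_n-\tilde\kappa_n)$ then solves $\Box f=B_n(g,g)$. By Step 1, $f(0,\cdot)\equiv0$. This contradicts Proposition 4.2 below.

Hence $n=\infty$, so $\phi=\tilde\phi$, and the claim gives $Z=0$. Theorem 2.4(iii) completes the proof. ∎

**Proposition 4.2 (Every moment is visible at the origin).** *Let $n=d+2k$. If $f\in\mathcal S_n$ is radial and $\Box f=B_n(g,g)$, then $f(0,\cdot)\not\equiv0$.*

*Proof.* Suppose that $f(0,\cdot)\equiv0$, and put $\mu=n/2$. Then $Df$ is radial, vanishes at $x=0$, and solves $\Box Df=0$. The radial null solutions in $\mathcal S_n$ are the multiples of $\partial_t^{\mu}g$ if $n$ is even, and only zero if $n$ is odd. Hence $Df=0$. By scaling,
$$J(s):=\int g(x,1-s)f(x,s)\,dx=s^{-\mu}E(s),\tag{4.2}$$
with $E$ smooth on $[0,1)$. Also $J(1^-)=f(0,1)=0$.

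A Gaussian integration gives
$$\int\nabla g(x,1-s)\cdot\nabla g(x,s+\alpha)\,g(x,s)\,dx=\frac d2(4\pi)^{-d}\,s\,\big(s(2-s)+\alpha\big)^{-d/2-1}.$$
Since $J'(s)=\int g(x,1-s)\,\Box f(x,s)\,dx$, differentiating $k$ times at $\alpha=0$ yields
$$J'(s)=c\,s^{-\mu}(2-s)^{-\mu-1},\qquad c\ne0.$$

If $\mu$ is an integer, the expansion of $J'$ at $s=0$ has a nonzero $s^{-1}$ term. The derivative of (4.2) has none, a contradiction.

If $\mu$ is a half-integer, integrate from $s$ to $1$. With $\zeta=(1-s)/\sqrt{s(2-s)}$,
$$-\frac{J(s)}c=\int_0^{1-s}\frac{(1-v)\,dv}{(1-v^2)^{\mu+1}}=\int_0^\zeta(1+x^2)^{\mu-1/2}dx-\frac{(s(2-s))^{-\mu}}{2\mu}+\frac1{2\mu}.$$
The last integral is an odd polynomial in $\zeta$. So the first two terms on the right expand in odd powers of $\sqrt s$, and the constant term is $1/(2\mu)\ne0$. The expansion of (4.2) has no constant term, again a contradiction. ∎

## 5 Examples

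**Opinion dynamics.** The opinion model of [1] has a discontinuous kernel supported in $[0,4]$, viscosity $0.1$, and a mixture of three Gaussians as its initial density. Posed on the line, it satisfies Assumption 2.1. The density at any one opinion for $0<t<1$ therefore determines its kernel and viscosity among all admissible triples. The densities at any two opinions determine the whole triple.

**Finitely many samples.** Fix $\nu$, $u_0$ and $L$ sample points in space-time. The samples depend continuously on $\phi$ in the unit sphere of any $(L+1)$-dimensional space of admissible kernels. By the Borsuk–Ulam theorem, some $\phi$ and $-\phi$ give the same samples. Infinitely many samples are therefore necessary.

**Schwartz decay.** Take $u_0=|f|^2$ with $\hat f\in C_c^\infty$ and $\|f\|_{L^2}=1$. Take a nonzero real radial $\hat\Phi\in C_c^\infty$ supported outside the support of $\hat u_0$. Then $u=e^{\nu t\Delta}u_0$ satisfies $K_\phi*u=0$, so it solves (1.1) both with kernel $\phi$ and with kernel $0$. Thus Assumption 2.1 cannot be replaced by Schwartz decay of $\Phi$ and $u_0$, even if the whole solution is observed.

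## 6 Conclusion and future work

For admissible triples, a coarse space mesh loses no information about the kernel, provided that the observation times satisfy Assumption 2.2. On the line this remains true for a mesh of one point, and a nonzero interaction leaves reflection as the only ambiguity in the initial density. Three questions remain open.

- **Stability.** The proofs continue the data to $t=\infty$, so Corollary 3.3 has no rate. We expect severe ill-conditioning, and we do not claim that one point competes numerically with the fine meshes of [1].
- **Finitely many points for $d\ge2$.** We do not know whether they determine the kernel when $u_0$ is not radial.
- **Confining kernels.** The other two examples of [1] have kernels that grow at infinity, and the expansion of Section 2 does not apply to them.

## Appendix A: estimates in scaling variables

We use the following result of Carrillo, Gómez-Castro, Yao and Zeng [10, Theorem 1.1].

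*Let $\Phi\in W^{1,\infty}(\mathbb R^d)$ be even, with $\nabla\Phi\in L^d$. Let $u_0$ be a probability density with finite entropy and second moment. Then (1.1) with $\nu=1$ has a unique global mild solution. It is a probability density, and at positive times it is continuous in every $W^{k,p}$. Its self-similar rescaling is bounded in $H^1$ for large times.*

Admissible triples satisfy these hypotheses. The rescaling in [10] differs from our $w$ by dilations that stay bounded above and below. The function $w$ solves
$$\partial_\tau w+Aw=\nabla\cdot(w\,Vw),\qquad Vf(y)=\epsilon^d\int\Phi(\zeta)\nabla f(y-\epsilon\zeta)\,d\zeta,\tag{A.1}$$
and $Vw=\sqrt t\,K_\phi*u$.

**Lemma A.1.** *For every $k$, the norm $\|w\|_k$ is bounded as $\tau\to\infty$.*

*Proof.* The $H^1$ and $L^1$ bounds control $w$ in $L^{d/(d-1)}$, read as $L^\infty$ if $d=1$. Hölder's inequality gives $\|K_\phi*u\|_{L^\infty}\le Ct^{-1/2}$.

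For large $\lambda$, the function $u_\lambda=\lambda^du(\lambda x,\lambda^2t)$ solves (1.1) for $1\le t\le2$, with unit mass and uniformly bounded drift. Its kernel $K_\lambda=\lambda K_\phi(\lambda\,\cdot)$ satisfies $\|K_\lambda\|_{L^1}\le\|K_\phi\|_{L^1}$. Hence
$$\|u_\lambda\,(K_\lambda*u_\lambda)\|_{C^\beta}\le C\|u_\lambda\|_{C^\beta}^2.$$
For $s\le1$, the operator $\nabla e^{s\Delta}$ has norm $O(s^{-3/4})$ from $L^p$ to $L^q$ when $\frac1p-\frac1q=\frac1{2d}$, and from $C^\beta$ to $C^{\beta+1/2}$. Repeated use of Duhamel's formula on shrinking time intervals bounds $u_\lambda(\cdot,2)$, first in $L^\infty$ and then in every $C^k$. So $w$ is bounded in every $C^k$ for large $\tau$, and $\|Vw\|_{C^k}\le C_k\epsilon$.

Now regard (A.1) as a linear equation with the given bounded drift $Vw$. Its initial value lies in $X^0$, so it has a variational solution in $C(X^0)\cap L^2_{\rm loc}(X^1)$. That solution is $w$, by uniqueness of mild solutions in $L^1$.

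Multiplication by a function with $k$ bounded derivatives is bounded on $X^k$, and $\nabla$ maps $X^k$ to $X^{k-1}$. Parabolic regularity in this scale gives $w\in C(X^k)$ for large $\tau$, together with
$$\tfrac12\tfrac d{d\tau}\|w\|_k^2\le-\big(\|w\|_{k+1}^2-\|w\|_k^2\big)+C_k\epsilon\|w\|_{k+1}^2\le C_k\epsilon\|w\|_k^2$$
once $C_k\epsilon\le1$. Since $\epsilon=e^{-\tau/2}$ is integrable, the lemma follows. ∎

*Proof of Theorem 2.4.* (i) Uniqueness is clear. By Taylor's formula and the radial symmetry of $\Phi$,
$$\Big\|Vf-\sum_{n\le M}\kappa_n\epsilon^n\nabla\Delta^{(n-d)/2}f\Big\|_{C^k}\le C\epsilon^{M+1}\|f\|_{C^{k+M+2}}.\tag{A.2}$$

Suppose that (2.1) and (2.2) hold up to $M-1$. For $M=0$, this follows from Lemma A.1. Let $W_M^*$ be the profile of the term containing $\Gamma$ in (2.2) for $N=M$, and set
$$r=w-\sum_{N<M}\epsilon^NW_N-\epsilon^MW_M^*.$$
Then $r=O(\epsilon^{M-1/2})$ in every $X^k$. The operator $V$ carries the factor $\epsilon^d$, so (A.1), (A.2) and Lemma A.1 give
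$$\partial_\tau r+Ar=O(\epsilon^{M+1/2})\quad\text{in every }X^k.$$

For $j\le M$, it follows that $\partial_\tau(\epsilon^{-j}\Pi_jr)=O(\epsilon^{M-j+1/2})$. So $\epsilon^{-j}\Pi_jr$ converges, with an error of that size. The limit is zero for $j<M$. For $j=M$, we take it as the profile of $h_M$.

On the remaining spectral subspace, $A\ge(M+1)/2$. Duhamel's formula bounds that part of $r$ by $O(\epsilon^{M+1/2})$. This proves (2.1) and (2.2) for $M$. Conservation of mass gives $U_0=g$.

(ii) We use the standard complex dilation of time. Fix $t_1>t_0$. In the complex space $\mathcal B=L^1\cap C_0$, consider
$$v(s)=e^{\lambda s\Delta}u(t_1)+\lambda\int_0^s\nabla\cdot e^{\lambda(s-s')\Delta}\big(v\,(K_\phi*v)\big)(s')\,ds'.$$
We have $\|v_1(K_\phi*v_2)\|_{\mathcal B}\le\|\phi\|_{L^\infty}\|v_1\|_{\mathcal B}\|v_2\|_{\mathcal B}$. So Picard iteration converges uniformly for $|\lambda-1|<\frac12$ and $0\le s\le s_1$, where $s_1$ depends only on bounds for $\|\phi\|_{L^\infty}$ and $\|u(t_1)\|_{\mathcal B}$. The limit is holomorphic in $\lambda$, and for real $\lambda$ it equals $u(t_1+\lambda s)$. Since $\|u(t_1)\|_{\mathcal B}$ is locally bounded in $t_1$, (ii) follows.

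(iii) The difference $z=w-\tilde w$ is $O(\epsilon^M)$ in $X^0$ for every $M$. It solves
$$\partial_\tau z+Az=\nabla\cdot(z\,Vw)+\nabla\tilde w\cdot Vz+\tilde w\,\nabla\cdot Vz.$$
By Lemma A.1, the first two terms on the right have $X^0$ norm at most $C\epsilon\|z\|_1$. The third is of second order, and we separate its symmetric part.

Put $\beta=e^{-|y|^2/8}$, $f=z/\beta$ and $\alpha=\tilde w/\beta$. By Lemma A.1 and (A.1), $\alpha$ and $\partial_\tau\alpha$ are bounded in the Schwartz space. In the equation for $f$, the third term becomes $Gf$, where $G=\epsilon^d\alpha P\beta$ and $P$ is the Fourier multiplier with real symbol $p(\xi)=-|\xi|^2\hat\Phi(\epsilon\xi)$.

Since $\partial_i(x_j\Phi)\in L^1$, the function $|\xi||\nabla\hat\Phi(\xi)|$ is bounded. Hence
$$|p|+|\partial_\tau p|\le C|\xi|^2,\qquad|p(\xi)-p(\eta)|\le C|\xi-\eta|\,(|\xi|+|\eta|).$$
By the second bound, the commutators $[P,\alpha]$ and $[P,\beta]$ are uniformly bounded from $H^1$ to $L^2$. Moreover $G-G^*=\epsilon^d(\alpha[P,\beta]-\beta[P,\alpha])$.

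From now on, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(dy)$. Define the symmetric operator
$$H=1+\beta^{-1}A\beta-\tfrac12(G+G^*).$$
For all large $\tau$, the preceding bounds give $(Hf,f)\asymp\|z\|_1^2$ and
$$\partial_\tau f+Hf=f+r,\qquad\|r\|^2\le C\epsilon^2(Hf,f),\qquad|((\partial_\tau H)f,f)|\le C\epsilon\,(Hf,f).$$

Suppose that $f\ne0$ at some such time. As long as $f\ne0$, the quotient $\Lambda=(Hf,f)/\|f\|^2$ satisfies
$$\|f\|^2\Lambda'=((\partial_\tau H)f,f)-2\|(H-\Lambda)f\|^2+2\big((H-\Lambda)f,r\big)\le C\epsilon\Lambda\|f\|^2.$$
So $\Lambda$ stays bounded, and $\frac d{d\tau}\log\|f\|\ge-C$. Thus $f$ never vanishes afterwards, and $\|f\|\ge ce^{-C\tau}$. This contradicts the decay of $z$.

Therefore $u=\tilde u$ for large $t$. By (ii), the equality holds for all $t>t_0$. By continuity in $L^1$, it also holds at $t_0$. ∎
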